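\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\PO}{\mathcal P_o}
\newcommand{\PF}{\mathcal P_f}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\mm}{\mathbf m}
\newcommand{\bn}{\mathbf n}
\newcommand{\bN}{\mathbf N}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Fixed Points of Error Reduction with Random Phase Illumination: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
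\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Fannjiang and Liao that identifies the zero-padded fixed points of Error Reduction under random phase illumination. The hard step, irreducibility of the masked $z$-transform, is settled by differentiating a factorization with respect to three coefficients. No algebraic geometry is used, and two hypotheses of the theorem are removed. The probability printed in the original for sector-constrained images is shown to be false. It is replaced by a bound that is attained with equality.
\end{abstract}

\section{Introduction}

A far-field detector records the modulus of a Fourier transform and loses its phase. Shifting the image, replacing it by its conjugate inversion, or multiplying it by a unimodular constant leaves such data unchanged. For generic images in two or more dimensions there is no other ambiguity \cite{BS,Hayes}. Random phase illumination (RPI) is designed to remove the first two ambiguities as well, and to do so for a given image instead of a generic one \cite{F}.

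We work in the discrete setting of \cite{FL}. Let $\cN=\{\bn\in\ZZ^d:\mathbf 0\le\bn\le\bN\}$, and let $\cC(\cN)$ be the space of complex arrays supported in $\cN$. The image $f\in\cC(\cN)$ has support $A$ and sparsity $S=|A|$. Throughout, $f$ has \emph{rank} $\ge2$, meaning that $A$ is not contained in a line. In particular $S\ge3$. The mask entries $\lambda(\bn)$, $\bn\in\cN$, are independent, continuous (that is, atomless) random variables on the unit circle. The data are the values $Y=|F|$ of the masked $z$-transform
\[
F(\bz)=\sum_{\bn\in A}\lambda(\bn)f(\bn)\bz^{\bn}
\quad\text{on}\quad
\cL=\{\bz\in\CC^d: z_j^{2N_j+1}=1,\ j=1,\dots,d\}.
\]
This is the sampling lattice of \cite{FL}, written in the variables $z_j=e^{-2\pi i\omega_j}$.

The main theorem of Fannjiang and Liao \cite[Theorem 4]{FL} says that a fixed point of the Error Reduction (ER) algorithm is the true image up to a global phase, provided that it meets a zero-padding condition. Their proof combines Hayes' theorems on recovery from magnitude and from phase \cite{Hayes}, lemmas on conjugate symmetry and shifts, and the proofs of two uniqueness theorems in \cite{F}. Its hardest ingredient, the almost sure irreducibility of $F$, is quoted from \cite{F}, where the proof draws on algebraic geometry and is written out for two variables. The later fixed point theorem of Chen and Fannjiang \cite{CF} also rests on \cite{F}. In algebra, generic irreducibility for a prescribed support is well known. It follows from the Bertini--Krull theorem \cite{BDN} or from Bertini's irreducibility theorem \cite{Yu}, of which Koll\'ar has recently given a short proof \cite{Kollar}. See also Beli \cite{Beli}, who works with three-point supports.

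We prove irreducibility directly from the product rule and the fact that the sides of a triangle meet only at its vertices. The only lemma needed, on the support of a quotient, also reduces the fixed point analysis to a few lines. A single observation about random phases then deals with conjugate symmetry, real images and sectors. From algebra we use only unique factorization and the textbook extension of derivations.

Several ingredients are borrowed. The support lemma is Ostrowski's additivity of Newton polytopes \cite{Ost}. Factorizations are differentiated with respect to coefficients in \cite[proof of Theorem 2.7]{BDN}, for another purpose. The identities $UU^*=FF^*$ and $VU^*=V^*U$ below come from \cite{Hayes,FL}, the pairing of pixels from \cite{F}, and the probability that random points fit in an arc from \cite{Stevens}. To our knowledge the triangle argument of Appendix A and the correction of the sector bound are new.

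Section 2 describes the arrays that fit the data. Section 3 states the fixed point theorem, and Section 4 shows why the original statement has to be amended. Section 5 concludes. The two main proofs are in the appendices.

We use the following notation and facts. Divisibility refers to the Laurent ring $\CC[z_1^{\pm1},\dots,z_d^{\pm1}]$, a unique factorization domain whose units are the nonzero monomials. The set of exponents occurring in $P$ is $\supp P$. The involution $P^*(\bz)=\overline{P(\bar\bz^{-1})}$ is multiplicative, and $P^*=\overline P$ on $\cL$.
\begin{itemize}
\item[(F1)] A Laurent polynomial with exponents between $-\bN$ and $\bN$ is determined by its values on $\cL$. This is discrete Fourier inversion.
\item[(F2)] A fixed nonzero polynomial in the mask entries is almost surely nonzero. This follows from Fubini's theorem by induction on the number of variables, since a nonzero polynomial in one variable has finitely many roots.
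\end{itemize}

\section{Uniqueness}

The algebraic input is the following deterministic statement, proved in Appendix A.

\begin{proposition}\label{irr}
Let $A\subset\ZZ^d$ be finite and not contained in a line. If the complex numbers $x_\bn$, $\bn\in A$, are algebraically independent over $\QQ$, then $F=\sum_{\bn\in A}x_\bn\bz^\bn$ is irreducible.
\end{proposition}

Call a shift $\tau\bn=\mm+\bn$ or an inversion $\tau\bn=\mm-\bn$ \emph{admissible} if $\tau A\subset\cN$. Let $M$ be the number of admissible shifts, including the identity. Composing with $\bn\mapsto\bN-\bn$ shows that there are also $M$ admissible inversions.

The \emph{associate} $f_\tau$ is the array whose masked $z$-transform is $\bz^\mm F$ for a shift and $\bz^\mm F^*$ for an inversion. Its nonzero entries are, respectively,
\begin{equation}\label{assoc}
f_\tau(\tau\bn)=\frac{\lambda(\bn)f(\bn)}{\lambda(\tau\bn)},
\qquad
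f_\tau(\tau\bn)=\frac{\overline{f(\bn)}}{\lambda(\bn)\lambda(\tau\bn)},
\qquad \bn\in A.
\end{equation}
Let $k_\tau$ be the number of distinct sets $\{\bn,\tau\bn\}$ with $\bn\in A$. Then $k_\tau=S$ for a shift, and $k_\tau\ge\lceil S/2\rceil\ge2$ in all cases.

\begin{proposition}\label{phases}
Let $\tau\ne\id$ be admissible. Almost surely, $f_\tau$ is not a complex multiple of $f$ or of any real array. If the mask entries are uniformly distributed, then there are $k_\tau$ pixels of $\tau A$ at which the phases of $f_\tau$ are independent and uniform.
\end{proposition}

\begin{proof}
Choose $\bn_1,\dots,\bn_{k_\tau}\in A$ so that $\tau\bn_j\notin\{\bn_i,\tau\bn_i\}$ whenever $i<j$. For a shift, list $A$ in nondecreasing order of $\mm\cdot\bn$. For an inversion the distinct sets $\{\bn,\tau\bn\}$ are disjoint, so take one point of $A$ from each.

Let $\psi_j$ be the phase of $f_\tau(\tau\bn_j)$, and condition on all mask entries except $\lambda(\tau\bn_j)$. By \eqref{assoc}, this fixes $\psi_1,\dots,\psi_{j-1}$, while $f_\tau(\tau\bn_j)$ is a nonzero constant times $\lambda(\tau\bn_j)^{-1}$ or $\lambda(\tau\bn_j)^{-2}$. Hence $\psi_j$ is conditionally continuous, and it is conditionally uniform for a uniform mask. This proves the last claim. It also shows that $\psi_2-\psi_1$ almost surely avoids any given finite set of angles, which proves the first.
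\end{proof}

\begin{proposition}\label{uniq}
The following hold with probability one.
\begin{itemize}
\item[\rm(i)] $F$ is irreducible and does not divide $F^*$.
\item[\rm(ii)] Every $u\in\cC(\cN)$ whose masked $z$-transform $U$ satisfies $|U|=Y$ on $\cL$ has the form $e^{i\nu}f_\tau$, with $\nu$ real and $\tau$ admissible.
\end{itemize}
\end{proposition}

\begin{proof}
There are countably many polynomials over $\QQ$, so by (F2) the coefficients of $F$ are almost surely algebraically independent. By Proposition \ref{irr}, $F$ and hence $F^*$ are irreducible. If $F$ divided $F^*$, the quotient would be a monomial, and $f_\tau$ would be a multiple of $f$ for an admissible inversion $\tau$. Proposition \ref{phases} excludes this.

In (ii), fact (F1) gives $UU^*=FF^*$. So $F$ divides $U$ or $U^*$, that is, $U=QF$ or $U=QF^*$. In either case $QQ^*=1$, whence $Q=e^{i\nu}\bz^\mm$.
\end{proof}

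\section{Phasing Algorithm}

\subsection{Projections}

The algorithm acts on arrays on the padded grid $\{\mathbf 0\le\bn\le2\bN\}$. Such an array meets the \emph{zero-padding condition} if it lies in $\cC(\cN)$. Let $\Lambda$ be multiplication by the mask, extended by $1$ outside $\cN$. Let $\Phi$ be the invertible discrete Fourier transform from the padded grid to $\cL$. Given $\theta:\cL\to\RR$, the magnitude projection is
\[
\PF^\theta=\Lambda^{-1}\Phi^{-1}\mathcal T^\theta\Phi\Lambda,
\qquad
\mathcal T^\theta V=
\begin{cases}
YV/|V|&\text{where }V\ne0,\\
Ye^{i\theta}&\text{where }V=0.
\end{cases}
\]

The image is known to lie in $\Gamma=\{u\in\cC(\cN):u(\bn)\in\Sigma\text{ for all }\bn\}$. In the \emph{real case} $\Sigma$ is $\RR$ or $[0,\infty)$. In the \emph{sector case}
\[
\Sigma=\{re^{it}:r\ge0,\ \alpha\le t\le\beta\},
\qquad p=\frac{\beta-\alpha}{2\pi}\le1.
\]
The object projection $\PO$ sets the padding to zero and moves every other entry to a nearest point of $\Sigma$, with ties broken arbitrarily. Thus
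\begin{equation}\label{po}
\PO u\in\Gamma,\qquad \supp\PO u\subset\supp u,\qquad \PO u=u\ \text{ if }u\in\Gamma.
\end{equation}

\subsection{Error reduction}

ER iterates the map $\PO\PF^\theta$ \cite{Fienup,FL}. We call $h$ a \emph{padded fixed point} for $\theta$ if $\PO\PF^\theta h=h$ and $\PF^\theta h$ meets the zero-padding condition.

\begin{theorem}\label{main}
Let $f\in\Gamma$ have rank $\ge2$, let the mask entries be independent and continuous on the unit circle, and let the magnitudes be sampled on $\cL$.
\begin{itemize}
\item[\rm(a)] In the real case, with probability one, every nonzero padded fixed point, for every $\theta$, equals $\pm f$.
\item[\rm(b)] In the sector case, let the mask entries be uniform. With probability at least $1-\varepsilon$, where
\[
\varepsilon=\sum_{\tau\ne\id\ \mathrm{admissible}}k_\tau\,p^{k_\tau-1},
\]
every nonzero padded fixed point, for every $\theta$, satisfies the sector constraint and equals $e^{i\nu}f$ for some $\nu$. The same holds with $(2M-1)\lceil S/2\rceil\,p^{\lceil S/2\rceil-1}$ in place of $\varepsilon$.
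\item[\rm(c)] If $\theta$ is fixed in advance, then with probability one $0$ is not a padded fixed point. For that $\theta$, the word ``nonzero'' can therefore be deleted from {\rm(a)} and {\rm(b)}.
\end{itemize}
\end{theorem}

The proof is in Appendix B.

\begin{remark}
Theorem 4 of \cite{FL} also assumes that $f(\mathbf 0)\ne0$ and that the mask entries are identically distributed. The first assumption is not needed at all, and the second is not needed in (a). Uniformity in (b) is the hypothesis of \cite[Theorem 2]{FL}, to which the original part (b) refers.
\end{remark}

\begin{remark}
The failure bound printed in \cite{FL} is $|\cN|p^{\lfloor S/2\rfloor}$, where $|\cN|$ denotes $\prod_jN_j$. We do not prove it in general, because it is false (Section 4.2). Our second bound has the same exponent when $S$ is odd, and an exponent smaller by one when $S$ is even.

Theorem \ref{main} does recover the printed bound for convex sectors and planar images whose support is not close to centrally symmetric. Precisely, suppose that $p\le1/2$ and that every $k_\tau$ is at least $S/2+\log_2(4S)$. Then each term of $\varepsilon$ is at most $p^{\lfloor S/2\rfloor}/2$, so $\varepsilon\le Mp^{\lfloor S/2\rfloor}$. Moreover $M\le\prod_jN_j$ if no coordinate is constant on $A$, which is automatic for $d=2$.
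\end{remark}

\section{Examples}

These examples explain the two amendments. They are not used in the proof.

\subsection{The zero array}

In the real case, let $\theta$ be the phase of $iF$ on $\cL$. Then $\PF^\theta0=if\in\cC(\cN)$ and $\PO(if)=0$, so $0$ is a padded fixed point. Hence $h=0$ must be excluded when $\theta$ is allowed to depend on the mask.

\subsection{The twin image}

Take a uniform mask and a sector with $0<p<1/2$. Let $f\in\Gamma$ have full support $A=\cN$ of even size $S=2k$, with $f(\bN-\bn)=f(\bn)$. A constant image will do. The only admissible $\tau\ne\id$ is $\tau\bn=\bN-\bn$. It fixes no pixel, so $k_\tau=k$. By \eqref{assoc}, the phases of $f_\tau$ are $k$ independent uniform angles, each occurring twice.

Some rotation $h=e^{i\nu}f_\tau$ lies in $\Gamma$ exactly when all these angles lie in the arc of length $2\pi p$ that begins at one of them. Each of the $k$ choices has probability $p^{k-1}$, and the choices are almost surely exclusive because $p<1/2$. Such an $h$ fits the data, so $\PF^\theta h=h=\PO h$ for every $\theta$. By Proposition \ref{phases}, it is almost surely not a multiple of $f$.

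The conclusion of (b) therefore fails with probability exactly
\[
\varepsilon=kp^{k-1}>2kp^k\ge|\cN|p^{\lfloor S/2\rfloor}.
\]
So both of our bounds are attained, and the printed bound fails even if $|\cN|$ is read as the number of pixels. For a constant $2\times2$ image and the sector $[0,\pi/2]$, the failure probability is $1/2$. The printed bound is $1/16$, or $1/4$ on the second reading.

The example applies equally to \cite[Theorem 2]{FL} and \cite[Theorem 4(i)]{F}. The estimate in \cite{F} is made for one global phase at a time, whereas a false solution may choose its global phase according to the mask.

\section{Conclusion}

The fixed point theorem for ER with RPI follows from the product rule, unique factorization, one lemma on supports and a union bound. The proof is the same in every dimension and covers nonconvex sectors. It gives the real case of \cite{FL} under weaker hypotheses, and the sector case with a corrected probability. As in \cite{FL}, nothing is claimed about fixed points that violate the zero-padding condition.

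\bigskip
\centerline{\Large\bf Appendices}
\appendix

\section{Proof of Proposition \ref{irr}}

For $\bw\in\RR^d$ and $P\ne0$, put $\deg_\bw P=\max\{\bw\cdot\bn:\bn\in\supp P\}$. The top-degree parts of two polynomials have a nonzero product, so $\deg_\bw(PQ)=\deg_\bw P+\deg_\bw Q$.

\begin{lemma}\label{hull}
Let $G\ne0$ and let $B\subset\ZZ^d$ be finite. If $\supp(QG)\subset B+\supp G$, then $\supp Q$ lies in the convex hull of $B$.
\end{lemma}

\begin{proof}
If $Q\ne0$, additivity gives $\deg_\bw Q\le\max_{\bn\in B}\bw\cdot\bn$ for all $\bw$. Thus every closed half-space containing $B$ contains $\supp Q$.
\end{proof}

We also recall that a derivation $D$ of a field of characteristic zero extends to any finitely generated extension field \cite[Chapter VIII, \S5]{Lang}. One adjoins the generators $t$ one at a time. If $t$ is transcendental, set $Dt=0$. If $t$ has minimal polynomial $q$, set $Dt=-q^D(t)/q'(t)$, where $q^D$ is obtained by applying $D$ to the coefficients of $q$.

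\begin{proof}[Proof of Proposition \ref{irr}]
Let $F=GH$ with $H$ not a monomial. We show that $G$ is a unit.

\emph{Choose a triangle.} Fix $\bw$ with rationally independent coordinates. Let $\ba$ minimize and $\bb$ maximize $\bw\cdot\bn$ on $A$, and take $\bc\in A$ off the line through $\ba$ and $\bb$. The width $W=\deg_\bw+\deg_{-\bw}$ is additive and $W(H)>0$. Hence $\bw\cdot(\bb-\ba)=W(F)>W(G)$, and so
\begin{equation}\label{disjoint}
(\ba+\supp G)\cap(\bb+\supp G)=\emptyset.
\end{equation}

\emph{Differentiate.} By algebraic independence, $\partial/\partial x_\bn$ is a derivation of the field generated over $\QQ$ by the coefficients of $F$. Extend it to a derivation $D_\bn$ of the field generated by the coefficients of $G$ and $H$, and apply it to polynomials coefficientwise. This operation obeys the product rule and does not enlarge supports. For $\bn\in\{\ba,\bb,\bc\}$ we obtain
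\begin{equation}\label{leib}
\bz^\bn=D_\bn F=H\,D_\bn G+G\,D_\bn H.
\end{equation}
Eliminating $H$ between two of these equations gives
\begin{equation}\label{quot}
\bz^\mm D_\bn G-\bz^\bn D_\mm G=G\,Q_{\mm\bn},
\qquad Q_{\mm\bn}=D_\mm H\,D_\bn G-D_\bn H\,D_\mm G.
\end{equation}
By Lemma \ref{hull}, $Q_{\mm\bn}$ is supported on the segment $[\mm,\bn]$.

\emph{Compare supports.} We have
\[
\bz^\bc Q_{\ba\bb}+\bz^\ba Q_{\bb\bc}+\bz^\bb Q_{\bc\ba}=0,
\]
because after multiplication by $G$ the six terms given by \eqref{quot} cancel in pairs. The three summands are supported on the three sides of the nondegenerate triangle with vertices $\ba+\bb$, $\bb+\bc$, $\bc+\ba$. A term in the interior of one side has nothing to cancel against. Hence $Q_{\ba\bb}=s\bz^\ba-t\bz^\bb$ for some constants $s,t$, and \eqref{quot} becomes
\[
\bz^\ba(D_\bb G-sG)=\bz^\bb(D_\ba G-tG).
\]
By \eqref{disjoint} the two sides have disjoint supports, so both vanish. Substituting $D_\bb G=sG$ in \eqref{leib} yields $\bz^\bb=G\,(sH+D_\bb H)$. Thus $G$ is a unit.
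\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
Work on the almost sure event of Proposition \ref{uniq}, which does not depend on $\theta$. Let $h$ be a padded fixed point and put $u=\PF^\theta h$, so that $h=\PO u$. Let $U$ and $V$ be the masked $z$-transforms of $u$ and $h$. The definition of $\PF^\theta$ gives
\[
|U|=Y,\qquad V\overline U\ge0\qquad\text{on }\cL.
\]
By the first relation and Proposition \ref{uniq}, $u=e^{i\nu}f_\tau$ for some admissible $\tau$. In particular $U$ is a unit times $F$ or $F^*$, so it is irreducible and does not divide $U^*$.

By the second relation and (F1), $VU^*=V^*U$. Hence $U$ divides $V$. Since $\supp V\subset\supp U$ by \eqref{po}, Lemma \ref{hull} with $B=\{\mathbf 0\}$ shows that the quotient is a constant $\gamma$. Also $\gamma\ge0$, because $\gamma Y^2=V\overline U\ge0$ and $Y\not\equiv0$. If $h\ne0$, then $u=h/\gamma\in\Gamma$, and therefore
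\begin{equation}\label{key}
h=\PO u=u=e^{i\nu}f_\tau\in\Gamma.
\end{equation}

(a) By Proposition \ref{phases}, almost surely \eqref{key} is impossible for each of the finitely many $\tau\ne\id$. So $h=e^{i\nu}f$, and $e^{i\nu}=\pm1$ because both arrays are real.

(b) Fix $\tau\ne\id$ and take $k\le k_\tau$ of the independent uniform phases in Proposition \ref{phases}. If \eqref{key} holds for some $\nu$, these phases lie in an arc of length $2\pi p$, which we may rotate to begin at one of them. This event has probability at most $kp^{k-1}$. Summing over the $2M-1$ choices of $\tau$, with $k=k_\tau$ or $k=\lceil S/2\rceil$, gives the two bounds. Outside these events, $h=e^{i\nu}f\in\Gamma$.

(c) If $h=0$, then $e^{-i\theta}U=Y$ is real on $\cL$, and $U$ is still $e^{i\nu}\bz^\mm F$ or $e^{i\nu}\bz^\mm F^*$. Hence $\eta\overline F=\chi F$ on $\cL$, where $\eta$ is a unimodular constant and $\chi=(\bz^\mm e^{-i\theta})^{\pm2}$ belongs to a finite list that does not depend on the mask. Fix $\chi$. Multiplying by $\bz^\bn$ and averaging over $\cL$ gives $\eta\overline{\lambda(\bn)f(\bn)}=\ell_\bn(\lambda)$, where $\ell_\bn$ is a fixed linear form in the mask entries. So the quadratic forms
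\[
\lambda(\bn)\,\ell_\bn(\lambda)\big/\overline{f(\bn)},\qquad\bn\in A,
\]
all take the same nonzero value $\eta$. If this happened with positive probability, then by (F2) they would all be the same nonzero polynomial. That quadratic form would be divisible by $S\ge3$ distinct variables, which is impossible.
\end{proof}

\end{document}
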